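# How much interleaving do dueling bandits need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved Filter, the first algorithm for the $K$-armed dueling bandits problem, keeps $K-1$ matches in progress at once. A knockout tournament keeps one. We study the minimax regret over $T$ steps when at most $w$ matches may be open and a closed match is never replayed. Under strong stochastic transitivity and the stochastic triangle inequality, it is $\tilde\Theta(\sqrt{KT}+(T/w)^{2/3})$ for $w\le K/4$. Its exponent in $T$ falls from $2/3$ to $1/2$ exactly at $w=K-1$. Without the triangle inequality, the regret is $\tilde\Theta(\sqrt{KT}+T^{2/3})$ for all $w\le K/4$. The exponent then takes three values, $2/3$, $4/7$ and $1/2$, with transitions exactly at $w=2K-3$ and $w=\binom K2$. If both assumptions hold and each pair may have $r\ge1$ rematches, the exponent is $1/2+2^{-\Theta(wr)}$ for $K\ge 2w+2$.

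*Keywords:* Online learning, Dueling bandits, Tournaments, Stochastic transitivity

## 1. Introduction

In the dueling bandits problem of Yue, Broder, Kleinberg and Joachims [13], a learner repeatedly chooses two of $K$ arms and sees which one wins a noisy comparison. It is charged according to how far the two arms fall short of the best one. In the motivating application the arms are retrieval functions, and the comparisons of one pair, called a *match*, make up one live experiment.

Their algorithm, Interleaved Filter (IF), runs up to $K-1$ such experiments side by side. They explain this design informally [13, Section 11]: a tournament that finishes each match before starting the next can get stuck on poor arms that are nearly tied. The explanation does not cover tournaments that cut matches short. Nor does it say whether two simultaneous matches, or $\log K$ of them, would serve as well as $K-1$.

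We ask how much interleaving is needed. The *width* of an algorithm is the number of matches it may keep open at once. Both IF and knockout tournaments close each match once and for all, so we adopt that rule first and relax it afterwards. We find the following.

- **The width of IF is exactly right.** With $K-2$ open matches, regret of order $T^{2/3}$ is unavoidable.
- **Narrow algorithms can do much better than knockouts.** A knockout with a time limit on each match gives the bound $\tilde O(K^{1/3}T^{2/3})$. Even at width one, the factor $K^{1/3}$ can be removed, leaving only the unavoidable additive term $\sqrt{KT}$. The idea is to use a discarded arm as a *referee*, which plays a short match against every remaining arm.
- **Interleaving and the triangle inequality help only in combination.** For $w\le K/4$, neither alone improves the regret by more than logarithmic factors. Together they turn $T^{2/3}$ into $(T/w)^{2/3}$.
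- **A single rematch changes the picture.** If a closed match may be reopened once, width $O(\log\log T)$ suffices for regret $\tilde O(\sqrt{KT})$.

## 2. Related work

Later algorithms weakened the assumptions of [13], but they may return to any pair at any time [7,14,15]. In particular, Saha and Gaillard [9] bound the expected cumulative average gap of the two chosen arms by $4\sqrt{KT}+1$, with no transitivity assumption. The assumptions of [13] therefore do not affect the unrestricted minimax rate. They are known to matter when preferences change over time [11].

Tournaments come from work on selection with noisy comparisons [4]. We use the sequential knockout of Falahatgar et al. [3] as a subroutine. Wang and Ding [16] recently built regret algorithms from knockouts. When no gap is known in advance, their bounds depend on the smallest gap between *any* two arms. They also show, for their weak-regret policy, that near ties between poor arms really do cause large regret. Our lower bounds apply to all algorithms of a given width, a resource that to our knowledge has not been studied.

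Batched bandits [5,8] and batched dueling bandits [1] limit the number of adaptive stages, but not the number of experiments within a stage. We borrow the accuracy schedule of [2,5,8]. We also use the two-threshold form of IF's pruning step and the random seed sets of [1]. Section 10 compares our model with streaming bandits.

## 3. Dueling bandits with limited interleaving

There are $K\ge3$ arms in an unknown order $b_1\succ\dots\succ b_K$, and a known horizon $T\ge K$. In each comparison, independently, arm $a$ beats arm $b$ with probability $1/2+\epsilon(a,b)$. Here $\epsilon(a,b)=-\epsilon(b,a)$, and $\epsilon(a,b)\ge0$ when $a\succ b$. The **gap** of $a$ is $\Delta(a)=\epsilon(b_1,a)$. Comparing $a$ with $b$ costs $\max\{\Delta(a),\Delta(b)\}$, and **regret** is the expected total cost. This is the strong regret of [13].

Two distinct arms can be compared only while their match is **open**. Before each step, the algorithm may close and open matches, and a closed match cannot be reopened. The algorithm has **width** $w$ if it never has more than $w$ matches open. Comparing an arm with itself needs no match. In the model with $r$ **rematches**, each match may be opened up to $r+1$ times. Unless stated otherwise, $r=0$.

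### 3.1. Modeling assumptions

We always assume **strong stochastic transitivity** (SST): if $a\succ b\succ c$, then $\epsilon(a,c)\ge\max\{\epsilon(a,b),\epsilon(b,c)\}$. It implies

$$a\succ b\quad\Longrightarrow\quad \epsilon(a,z)\ge\epsilon(b,z)\ \text{ for every arm } z. \tag{1}$$

The **stochastic triangle inequality** (STI) requires $\epsilon(a,c)\le\epsilon(a,b)+\epsilon(b,c)$ for the same triples. Under both assumptions, $|\epsilon|$ satisfies the triangle inequality on all triples.

We write $\mathcal R^{\rm STI}_w$ for the minimax regret of width-$w$ algorithms under both assumptions, and $\mathcal R^{\rm SST}_w$ under SST alone.

Allowing ties does not change our lower bounds. Adding a small $\delta>0$ to every $\epsilon(a,b)$ with $a\succ b$ preserves both assumptions, and regret is continuous in $\delta$.

## 4. Algorithm and main results

**Terminology.** Let $L=\ln T$. To **estimate $\epsilon(a,b)$ to accuracy $\eta$** is to make $\lceil L/\eta^2\rceil$ new comparisons and take the fraction won by $a$, minus $1/2$.

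A **round** takes a set $S$ of surviving arms, an **incumbent** $z\in S$, and an accuracy $\eta$. It obtains an estimate $x_a$ of $\epsilon(a,z)$ for every other $a\in S$, and has two possible outcomes.

- If some $x_a>3\eta$, then $z$ is **deposed** and $S$ becomes $\{a:x_a>\eta\}$.
- Otherwise $z$ is **confirmed** and $S$ becomes $\{z\}\cup\{a:x_a\ge-2\eta\}$.

A **phase** repeats rounds at one accuracy until an incumbent is confirmed.

When $S$ is large, the incumbent's matches cannot all stay open. We then discard the incumbent after its round, even if it is confirmed. To limit the damage, we choose it as the loser of a long **trial** between two random arms.

**Algorithm 1** (Referee Filter). Let $S$ contain all arms, and let $J$ be the least positive integer with $2^{-J}\le\sqrt{KL/T}$. For $j=1,\dots,J$, run a phase at accuracy $\eta_j=2^{-j}$. Each round is arranged as follows.

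1. *If $|S|>w+1$:* draw two distinct arms uniformly from $S$ and compare them $\lceil 2^{j/2}(T/|S|)^{2/3}\rceil$ times. The loser $z$ is the incumbent, with ties broken arbitrarily. Play the round one match at a time, beginning with the match that is already open. Afterwards remove $z$, unless $S=\{z\}$.
2. *If $|S|\le w+1$:* keep the previous incumbent if it is in $S$, and otherwise draw one uniformly. Close a match only when one of its arms leaves $S$.

After the last phase, commit to any arm of $S$, that is, compare it with itself until time $T$.

Two surviving arms never have a closed match, so the algorithm is legal and has width $w$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $1\le w\le K/4$,*

$$c\big(\sqrt{KT}+(T/w)^{2/3}\big)\le \mathcal R^{\rm STI}_w\le C\big(\sqrt{KT\log T}+(T/w)^{2/3}\big),$$

$$c\big(\sqrt{KT}+T^{2/3}\big)\le \mathcal R^{\rm SST}_w\le C\big(\sqrt{KT}+T^{2/3}\big)\log^5T .$$

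*The upper bounds hold for every $w\ge1$.*

**Theorem 2.** *Fix $K\ge3$ and $w\ge1$. As $T\to\infty$, the minimax regret is $T^{\beta+o(1)}$, where $\beta$ is as follows.*

| Width | SST and STI | SST alone |
|---|---|---|
| $w\le K-2$ | $2/3$ | $2/3$ |
| $K-1\le w\le 2K-4$ | $1/2$ | $2/3$ |
| $2K-3\le w<\binom K2$ | $1/2$ | $4/7$ |
| $w\ge\binom K2$ | $1/2$ | $1/2$ |

**Theorem 3.** *Assume SST and STI, and allow width $w$ and $r$ rematches. Let $\alpha(q)=1/(2-2^{-q})$.*

*(a) For every integer $1\le q\le wr+1$, some algorithm has regret $O\big(q\,T^{\alpha(q)}(K\log T)^{1-\alpha(q)}\big)$.*

*(b) If $K\ge2w+2$, every algorithm has worst-case regret at least $2^{-O(w)}(r+1)^{-O(1)}\,T^{\alpha((2w+1)r+1)}$.*

In particular, $wr\ge\log_2\log_2T$ suffices for regret $\tilde O(\sqrt{KT})$, whatever the value of $K$.

**Analysis approach.** Section 5 records the properties of a round. Sections 6–8 prove the upper bounds. Section 9 derives the lower bounds from one lemma on the cost of closing a match too early.

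## 5. Estimates and rounds

A **mistake** is an estimate whose error exceeds its accuracy. By Hoeffding's inequality [6], each estimate is a mistake with conditional probability at most $2/T^2$. Our algorithms complete at most $2T$ estimates, so runs containing a mistake contribute $O(1)$ to the regret.

We therefore analyze each run as if it stopped at its first mistake. All quantities that we bound are nonnegative and count as zero after that point. Thus we never condition on the absence of mistakes.

**Lemma 1.** *A round retains the best arm of $S$. If $z$ is deposed, every survivor is better than $z$. If $z$ is confirmed, every survivor $a$ has $-3\eta\le\epsilon(a,z)\le4\eta$, and every removed arm has $\epsilon(z,a)>\eta$.*

*Proof.* If $z$ is deposed, some $a$ has $\epsilon(a,z)>2\eta$. By (1) so does the best arm of $S$, whose estimate therefore exceeds $\eta$. Every survivor has $\epsilon(a,z)>0$. If $z$ is confirmed, the claims follow from $|x_a-\epsilon(a,z)|\le\eta$. □

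**Lemma 2.** *Suppose that each incumbent in a phase, except possibly the first, is either uniform in $S$ or a member of a uniformly random pair from $S$. For each integer $i$, the expected number of rounds that begin with $2^{i-1}<|S|\le2^i$ is at most $5$. Hence, for $\eta\le1$, the rounds of the phase make $O(KL/\eta^2)$ comparisons in expectation.*

*Proof.* Let $m=|S|$. With probability at least $1/4$, the new incumbent is among the best $\lfloor m/2\rfloor+1$ arms of $S$. In that case Lemma 1 shows that the phase ends or at most $m/2$ arms remain. This proves the first claim, and summing over $i$ gives the second. □

## 6. Regret of the Referee Filter

**Proposition 1.** *Under SST and STI, Algorithm 1 has regret $O(\sqrt{KTL}+(T/w)^{2/3})$. If $w\ge K-1$, the second term is absent.*

*Proof.* We may assume $KL\le T$. Let $D$ be the final gap of the best arm in $S$. By Lemma 1 and the triangle inequality, a comparison in phase $j$ costs at most $D+8\eta_{j-1}$, where $\eta_0=1$. A comparison after the last phase costs at most $D+8\eta_J$.

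Set aside the contribution of $D$, which is at most $T\,\mathbf E[D]$. By Lemma 2, the rounds and the final commitment cost

$$O\Big(\sum_{j\le J}KL/\eta_j+T\eta_J\Big)=O(\sqrt{KTL}).$$

A trial in phase $j$ with $|S|=m$ has length $N=\lceil2^{j/2}(T/m)^{2/3}\rceil$. It costs at most $8\eta_{j-1}N=O(2^{-j/2}(T/m)^{2/3})$.

It remains to bound $D$. The best arm of $S$ changes only if that arm, say $z$, loses a trial to some $y$ and is discarded after its round. We claim that the smallest gap in $S$ then grows by at most $3\epsilon(z,y)$. If $y$ survives the round, the growth is at most $\epsilon(z,y)$ by STI. Otherwise Lemma 1 gives $\epsilon(z,y)>\eta_j$, while every survivor $a$ has $\epsilon(z,a)\le3\eta_j$.

The best arm enters the trial with probability $2/m$, and it loses to $y$ with probability at most $\exp(-2N\epsilon(z,y)^2)$. Since $xe^{-2Nx^2}\le1/(3\sqrt N)$, the trial contributes at most

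$$\frac{2T}{m\sqrt N}\le2\cdot2^{-j/4}(T/m)^{2/3}$$

to $T\,\mathbf E[D]$. Trials occur only when $m>w+1$. Summing their two contributions over dyadic ranges of $m$ by Lemma 2, and then over $j$, gives $O((T/w)^{2/3})$. If $w\ge K-1$, there are no trials. □

## 7. Upper bounds without the triangle inequality

This section assumes only SST. An arm that ties with a good arm may now have a large gap.

### 7.1. Width $2K-3$

This width allows two arms to keep their matches with all other arms open. Both can then be checked before they play each other at length.

**Proposition 2.** *Some algorithm of width $2K-3$ has regret $O(K^2T^{4/7}L)$.*

*Proof.* Let $\eta=T^{-2/7}$ and $\eta'=T^{-3/7}$. To *audit* an arm $a$, estimate $\epsilon(b,a)$ to accuracy $\eta$ for every other $b\in S$. The arm *fails* if some estimate exceeds $\eta$. Start with all arms and an arbitrary champion $c$, and repeat the following while $|S|>1$.

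1. Audit $c$. If it fails, remove it, make an arm that caused the failure the champion, and begin the next iteration.
2. Audit another arm $a\in S$. If it fails, remove it and begin the next iteration. Otherwise remove every $b\ne c$ whose estimate is below $-\eta$.
3. Estimate $\epsilon(a,c)$ to accuracy $\eta'$. If the estimate exceeds $\eta'$, remove $c$ and make $a$ the champion. Otherwise remove $a$.

Commit to the last arm. A match is closed only when one of its arms is removed. Every open match involves $a$ or $c$, so the width is at most $2K-3$.

The champion is only ever replaced by a better arm. While $b_1\in S$, an arm that passes an audit has gap at most $2\eta$. The arm $b_1$ can leave only in the role of $a$ in step 3. At that moment $\Delta(c)\le2\eta'$, and by step 2 every other survivor has gap at most $2\eta$.

Thus every comparison in step 3 costs at most $2\eta$, and the last arm has gap at most $2\eta'$. There are fewer than $K$ iterations, so the regret is $O(K^2L/\eta^2+KL\eta/\eta'^2+T\eta')$. □

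### 7.2. Width one

Write $G(S)=\sum_{a\in S}\Delta(a)$. Write $\operatorname{av}_Sf$ for the average of $f$ over $S$, taken to be zero if $S$ is empty. Set

$$\gamma=\max\{\sqrt{K/T},\,T^{-1/3}\}.$$

The **knockout** on $S$, following [3], starts from a uniformly random champion. Each other arm in turn has its advantage over the champion estimated to accuracy $\gamma$, and takes over if the estimate exceeds $\gamma$. The champion only improves. Hence the knockout has expected cost $O(L\,G(S)/\gamma^2)$, and its winner has expected gap at most $\operatorname{av}_S\Delta$. If $b_1\in S$, the winner's gap is at most $2\gamma$.

We first reduce $G(S)$, using panels of referees of growing size.

**Algorithm 2.** Begin with all arms in $S$ and work in epochs. At the start of an epoch, put $m=|S|$ and $\eta_0=\min\{1,8m\gamma\}$. For $h=1,2,4,\dots$, perform the following **step**, with $\eta=\eta_0/h$ and $\theta=\sqrt h\,\eta$.

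1. If $\eta\le32\gamma$, run the knockout on $S$ and commit to its winner.
2. Otherwise draw a uniform $h$-element panel $P\subset S$. For every $(a,z)\in S\times P$, obtain an independent estimate $x(a,z)$ of $\epsilon(a,z)$ to accuracy $\theta$.
3. Call $a$ *unbeaten* if $x(a,z)\ge-\theta$ for all $z\in P$. Its *score* is the average of $x(a,z)$ over $z\in P$. Let $A$ be the set of unbeaten arms whose score is within $2\eta$ of the highest score of an unbeaten arm.
4. If $A\subseteq P$, commit to a uniform arm of $A$. Otherwise set $S=A\setminus P$, and start a new epoch if $|S|\le m/2$.

The two estimates for a pair inside $P$ are made consecutively. No two arms of $S$ have met when a step begins, so the width is one. Whenever a panel is drawn, $h<m/4<|S|/2$.

A score averages at least $L/\eta^2$ independent outcomes, so we treat it as an estimate of accuracy $\eta$. In the absence of mistakes, $A$ contains the best arm of $S$. If $A$ is empty, the algorithm may commit to any arm.

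**Lemma 3.** *In a step that draws a panel and has $b_1\in S$, for every $t>0$,*

$$\mathbf E\sum_{a\in A\setminus P}\min\{\Delta(a),t\}\le m(4\eta+t/h).$$

*Proof.* If $a\in A$, then $\sum_{z\in P}(\epsilon(b_1,z)-\epsilon(a,z))\le4h\eta$. Every term is nonnegative by (1), and a term with $z\succ a$ is at least $\Delta(z)$. Therefore

$$\sum_{z\in P,\ z\succ a}\Delta(z)\le4h\eta. \tag{2}$$

We now use backwards analysis [10]. Draw $a$ uniformly from $S\setminus P$ and condition on the set $P\cup\{a\}$. Then $a$ is uniform among its $h+1$ members. The members that would satisfy (2) form an initial segment in the preference order. Their truncated gaps sum to at most $4h\eta+t$, by (2) applied to the last of them. The expectation in the lemma is thus at most $(|S|-h)(4h\eta+t)/(h+1)$. □

The next lemma holds even after $b_1$ has been lost. Its exchange argument is in the spirit of [13, Appendix B].

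**Lemma 4.** *Let $f\ge0$ satisfy $f(a)\le f(b)$ whenever $a\succ b$. Condition on $P$, and let $B$ be either $S$ or $S\setminus P$. Then $\mathbf E[\operatorname{av}_{A\cap B}f]\le\operatorname{av}_Bf$.*

*Proof.* We prove this without stopping at mistakes, which can only increase the left side. For $a\succ b$ in $B$, let

$$\phi=\frac{\mathbf 1\{a\in A\}-\mathbf 1\{b\in A\}}{|A\cap B|},\qquad\text{with }0/0=0 .$$

Increase the entries of the row $x(a,\cdot)$. While $a\notin A$, the set $A$ does not change and $\phi\le0$. Once $a\in A$, it stays there, other arms can only leave, and $\phi\ge0$. So $\phi$ is nondecreasing in this row.

The rows are independent, and by (1) the row of $a$ stochastically dominates that of $b$. If the two rows had the same law, symmetry would give $\mathbf E[\phi]=0$. Hence $\mathbf E[\phi]\ge0$.

The weights $\mathbf E[\mathbf 1\{a\in A\}/|A\cap B|]$ are therefore nonincreasing from the best arm of $B$ to the worst, and they sum to at most one. Chebyshev's sum inequality finishes the proof. □

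**Proposition 3.** *Algorithm 2 has regret $O(T\gamma L^5)$.*

*Proof.* There are $O(L)$ epochs, each with $O(L)$ steps. Condition on the start of an epoch and fix one of its steps. Let $I$ indicate that this step is reached with $b_1\in S$. Then

$$\mathbf E\Big[I\sum_{a\in S}\min\{\Delta(a),t\}\Big]\le m(8\eta+2t/h). \tag{3}$$

This is trivial for $h=1$, and otherwise follows from Lemma 3 for the preceding step.

*Cost while $b_1$ survives.* Taking $t=1/2$ in (3) gives

$$\mathbf E[I\,G(S)]\le9m/h\le9\eta(K+1/\gamma).$$

Since the panel is uniform and $\theta\le1$, a panel step has conditional expected cost $O(L\,G(S)/\eta^2)$, where $\eta>32\gamma$. The knockout costs $O(L\,G(S)/\gamma^2)$, where $\eta\le32\gamma$. Either way, the step contributes $O(L(K/\gamma+1/\gamma^2))=O(LT\gamma)$. If $b_1$ reaches the knockout, committing to the winner costs at most $2T\gamma$.

*Losing $b_1$.* The arm $b_1$ is lost only when it is drawn into the panel, which has conditional probability at most $2h/m$. Every arm of $A$ then has gap at most $2\theta$. Let $V$ be the average gap of $A\setminus P$, or of $A$ if $A\subseteq P$.

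Apply Lemma 4 to $f=\min\{\Delta,2\theta\}$. Given a panel containing $b_1$, the expectation of $V$ is at most

$$\operatorname{av}_{S\setminus P}f+\operatorname{av}_Sf\le3\operatorname{av}_Sf.$$

By (3) and $|S|>m/2$, we have $\mathbf E[I\operatorname{av}_Sf]\le24\eta$. Consequently

$$\mathbf E[I\,\mathbf 1\{b_1\in P\}\,V]=O(h\eta/m)=O(\gamma).$$

Summed over all steps, this is $O(L^2\gamma)$.

*Cost afterwards.* By Lemma 4 and the uniformity of the panel, $\operatorname{av}_S\Delta$ is a supermartingale from step to step, taken to be zero after commitment. Each step makes $O(KL/\gamma^2)=O(TL)$ comparisons. Its conditional expected cost, including any commitment, is therefore $O(TL\operatorname{av}_S\Delta)$. There are $O(L^2)$ steps, so losing $b_1$ contributes $O(L^2\cdot TL\cdot L^2\gamma)$ in total. □

## 8. Rematches

With rematches, an incumbent need not be discarded. It can serve for $r$ phases and then remain connected to the other survivors through one open match.

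**Proof of Theorem 3(a).** Assume $KL\le T$, since otherwise the bound is trivial. Put $x=(KL/T)^{\alpha(q)}$ and $\eta_j=x^{1-2^{-j}}$. The survivors are divided into a *pool*, initially all arms, and a *reserve*, initially empty. Each nonempty part has its own incumbent, drawn uniformly whenever a new one is needed. For $j=1,\dots,q-1$, do the following at accuracy $\eta_j$.

1. Run a phase on the pool, closing each match as soon as its estimate is made. Let $z$ be the confirmed incumbent.
2. Run a phase on the reserve. Let $y$ be the confirmed incumbent.
3. If both parts are nonempty, estimate $\epsilon(y,z)$. Delete the pool if the estimate exceeds $5\eta_j$, and delete the reserve if it is below $-5\eta_j$.
4. If $z$ survives, has now been confirmed $r$ times, and $j<q-1$, move it to the reserve.

Matches used in steps 2 and 3 stay open until one of their arms is deleted. Finally, run a phase on all survivors at accuracy $\eta_q$, opening any further matches one at a time, and commit to the confirmed incumbent.

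*Width.* The reserve never has more than $w-1$ arms, because $q\le wr+1$. Every match that is kept open joins the reserve's incumbent to another reserve arm or to the pool's incumbent. There are at most $w-1$ such matches, which leaves one slot for all others.

*Rematches.* A pair is played in step 1 only when one of its arms is the pool's incumbent and the other is in the pool. An arm leaves the pool when it stops being the incumbent, so step 1 opens any pair at most $r$ times. Steps 2 and 3 and the final phase together open it at most once more.

*Regret.* If $b_1$ is in the pool, then $\epsilon(y,z)\le\epsilon(b_1,z)\le4\eta_j$, so the pool is not deleted. The same argument applies to the reserve. Hence $b_1$ always survives.

After iteration $j$, Lemma 1 and the triangle inequality bound every surviving gap by $4\eta_j+6\eta_j+4\eta_j$. By Lemma 2, and because $\eta_{j-1}/\eta_j^2=1/x$, the regret is

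$$O\Big(\sum_{j=1}^q \frac{KL\,\eta_{j-1}}{\eta_j^2}+T\eta_q\Big)=O\big(qKL/x+Tx^{1-2^{-q}}\big).$$

Substituting $x$ gives the claim. □

## 9. Lower bounds

All instances in this section have $|\epsilon|\le1/4$. A lower bound for $m\le K$ arms then extends to $K$ arms. To see this, add $K-m$ arms that tie with each other and lose to every original arm by $1/4$. This preserves SST and STI. Comparisons involving the new arms can be simulated and replaced by self-comparisons of an original arm, at no greater cost.

Let $\mathbf P_0$ be the law of the algorithm when all $m$ arms tie. Call a comparison **informative** if its two arms differ. We use three alternatives, in which all unspecified pairs tie.

- $\mathrm{Top}(a,b,\sigma)$: arm $a$ beats every other arm by $\sigma$, and $b$ beats every other arm except $a$ by $\sigma$.
- $\mathrm{Cut}(U,\sigma)$: each arm of $U$ beats each arm outside $U$ by $\sigma$.
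- $\mathrm{Spike}(a,b)$: arm $a$ is first, $b$ is last, and $\epsilon(a,b)=1/4$.

All three satisfy SST, and the first two satisfy STI.

An event determined by a stopped history in which no modified pair is compared has the same probability as under $\mathbf P_0$. More generally, suppose a stopped history contains at most $n$ comparisons of modified pairs in $\mathbf P_0$-expectation. Since $KL(1/2;1/2+\sigma)\le3\sigma^2$, the chain rule and Pinsker's inequality bound the total variation distance between its two laws by

$$\sigma\sqrt{3n/2}. \tag{4}$$

### 9.1. The cost of closing a match

A match is **closed for good** once it has been closed $r+1$ times. A pair is **abandoned** at a stopping time $\tau\le\lfloor T/2\rfloor$ if its match is closed for good by then, or if $\tau=\lfloor T/2\rfloor$.

At time $\tau$, let $W_{ab}$ be the number of wins minus losses of $a$ against $b$, and put $W_a=\sum_{b\ne a}W_{ab}$.

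**Lemma 5.** *Fix a pair $\{a,b\}$ and $n\ge1$. Let $E$ be an event determined at time $\tau$ on which*

- *the pair is abandoned,*
- *at most $2n$ informative comparisons have involved $a$ or $b$, and*
- $W_a^2+W_b^2+W_{ab}^2\le36n$.

*With $\sigma=1/(24\sqrt n)$, the regrets on $\mathrm{Top}(a,b,\sigma)$ and $\mathrm{Top}(b,a,\sigma)$ sum to at least $\mathbf P_0(E)\,T/(200\sqrt n)$.*

*Proof.* Only $(a,a)$ is free in the first instance, and only $(b,b)$ in the second. So the two costs of any comparison sum to at least $\sigma$.

The instances differ only on the pair $\{a,b\}$. If its match is closed for good, the last $T-\tau$ steps have the same conditional law in both. If $\tau=\lfloor T/2\rfloor$, the history itself contains that many steps. Thus, for each history in $E$, the two conditional regrets sum to at least $\sigma T/3$.

We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. On $E$, the log-likelihood ratio of the first instance against $\mathbf P_0$ is at least

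$$2\sigma(W_a+W_b+W_{ab})-8\sigma^2n\ \ge\ -2\sigma\sqrt{108n}-8\sigma^2n\ >\ -0.9 .$$

The same bound holds for the second instance. The regrets therefore sum to at least $e^{-0.9}\,\mathbf P_0(E)\,\sigma T/3$. □

Let $\tau_n$ be the time of the $n$th informative comparison, capped at $\lfloor T/2\rfloor$.

**Corollary 1.** *Suppose that, with $\mathbf P_0$-probability at least $1/2$, at least $k$ pairs are abandoned at $\tau_n$. Then some $\mathrm{Top}$ instance has regret at least $kT/(500m^2\sqrt n)$.*

*Proof.* By optional stopping, $\sum_aW_a^2+\sum_{\{a,b\}}W_{ab}^2$ has mean at most $3n$. It is therefore at most $36n$ with probability at least $11/12$. The events of Lemma 5 for the different pairs then have probabilities summing to at least $5k/12$. There are fewer than $m^2$ instances. □

If the hypothesis of the corollary fails and $k\le\binom m2$, then with probability above $1/2$ the algorithm makes $n$ informative comparisons while closing fewer than $k$ matches for good. The proofs below show that this is also costly.

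### 9.2. Proof of Theorem 1

The upper bounds are Propositions 1 and 3.

*The term $\sqrt{KT}$.* This argument is standard. Under $\mathbf P_0$, some arm $c$ appears in at most $2T/K\le T/2$ steps in expectation. Consider $\mathrm{Cut}(\{c\},\sigma)$ with $\sigma=\sqrt{K/T}/8$. The distance (4) is below $1/4$, so $c$ is absent from at least $T/4$ steps in expectation. The regret is at least $\sigma T/4$.

*The term $(T/w)^{2/3}$.* Take $m=4w$, $k=\lceil w/2\rceil$ and $n=\lceil(T/w)^{2/3}\rceil$. If Corollary 1 applies, the regret is $\Omega(T/(w\sqrt n))$, as required.

Otherwise, with probability above $1/2$, the algorithm makes $n$ informative comparisons within at most $w+k-1\le3w/2$ matches. These matches miss at least a quarter of the arms. Hence, for some fixed arm $c$, with probability at least $1/8$ the first $n$ informative comparisons take place and avoid $c$. The regret on $\mathrm{Cut}(\{c\},1/4)$ is at least $n/32$.

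*The term $T^{2/3}$ under SST alone.* Take $m=K$ and $n=\lceil T^{2/3}\rceil$. Give each pair its own stopping time: the first time that one of its arms has been in $n$ informative comparisons, capped at $\lfloor T/2\rfloor$. A pair that is not abandoned at this time is either open or has never been opened.

At most $w$ matches are open when any given arm makes its $n$th informative comparison. So at most $Kw\le\frac23\binom K2$ pairs are of the open kind. Some fixed pair $\{a,b\}$ therefore falls into one of the other two kinds with probability at least $1/6$.

Suppose it is abandoned with probability at least $1/6$. The variable $W_a^2+W_b^2+W_{ab}^2$ has mean at most $3n$, so Lemma 5 applies to an event of probability at least $1/12$. The regret is $\Omega(T/\sqrt n)$.

Otherwise, after possibly exchanging names, with probability at least $1/12$ arm $b$ makes $n$ informative comparisons before meeting $a$. The regret on $\mathrm{Spike}(a,b)$ is then at least $n/48$. □

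### 9.3. Proof of Theorem 3(b)

The theorem is the case $m=2w+2$ of the following statement.

**Proposition 4.** *Let $w+2\le m\le K$ and $q=\lfloor r\binom m2/(m-1-w)\rfloor+1$. Every algorithm with width $w$ and $r$ rematches has regret at least $2^{-O(m)}q^{-O(1)}T^{\alpha(q)}$ on some instance satisfying SST and STI.*

*Proof.* Let $\rho=T^{\alpha(q)}$. Divide the informative comparisons into consecutive stages of lengths $\ell_j=\lceil\rho^{2-2^{1-j}}\rceil$ for $j=1,\dots,q$. Put $n_j=\ell_1+\dots+\ell_j$ and $n_0=0$.

If Corollary 1 applies with $k=1$ and $n=n_q$, we are done, because $T/\sqrt{n_q}\ge\rho/\sqrt{2q}$.

Otherwise, with probability above $1/2$, all $q$ stages are completed and no match is closed for good. Suppose the pairs compared in a stage form a connected graph on the $m$ arms. At most $w$ of them are open when the stage ends, so the stage contains at least $m-1-w$ closings. Since $q(m-1-w)>r\binom m2$, some stage must be disconnected.

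Hence there are a fixed $j$ and a fixed nonempty proper subset $U$ for which the following event has probability at least $p=2^{-m-1}/q$:

> Stage $j$ is completed, none of its comparisons crosses between $U$ and its complement, and at least half of them lie outside $U$.

Consider $\mathrm{Cut}(U,\sigma)$ with $\sigma=p/(4\sqrt{n_{j-1}+1})$. Given the history before stage $j$, the event has the same conditional probability as under $\mathbf P_0$. Applying (4) to that history shows that the event has probability at least $p/2$. The regret is therefore at least $p\sigma\ell_j/4$. Finally, $\ell_j/\sqrt{n_{j-1}+1}\ge\rho/\sqrt{2q}$. □

### 9.4. Proof of Theorem 2

Propositions 1–3 give all the upper bounds except the one for SST alone with $w\ge\binom K2$. That width imposes no restriction, so the bound of [9] quoted in Section 2 applies. Strong regret is at most twice the quantity bounded there.

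Corollary 1 with $n=T$ gives $\Omega(\sqrt T)$ at every width. Proposition 4 with $r=0$ and $m=K$ gives $\Omega_K(T^{2/3})$ for $w\le K-2$. Two lower bounds under SST alone remain. In both we take $m=K$ and $k=1$.

*Width at most $2K-4$.* Let $n=\lceil T^{2/3}\rceil$. If Corollary 1 applies, we are done. Otherwise, with probability above $1/2$, the first $n$ informative comparisons take place and use at most $2K-4$ pairs.

At most one arm has then met all the others, since two such arms require $2K-3$ pairs. So some arm $b$ has been in at least $n/K$ comparisons without meeting some other arm $a$. For a fixed choice of $(a,b)$, this has probability at least $1/(2K^2)$. The regret on $\mathrm{Spike}(a,b)$ is $\Omega_K(n)$.

*Width below $\binom K2$.* Let $n=\lceil T^{6/7}\rceil$ and $n'=\lceil T^{4/7}\rceil$. If Corollary 1 applies, the regret is $\Omega_K(T^{4/7})$. Otherwise there is a pair $\{a,b\}$ such that, with probability at least $1/K^2$, the first $n$ informative comparisons take place and avoid this pair.

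Split this event according to the number of those comparisons that involve $b$. One of the following two parts has probability at least $p=1/(2K^2)$.

- *At least $n'$ involve $b$.* The regret on $\mathrm{Spike}(a,b)$ is at least $pn'/4$.
- *Fewer than $n'$ involve $b$.* Consider $\mathrm{Cut}(\{b\},\sigma)$ with $\sigma=p/(4\sqrt{n'})$. Apply (4) to the history stopped at the $n'$th informative comparison of $b$. The event keeps probability at least $p/2$. Every informative comparison costs $\sigma$, so the regret is at least $p\sigma n/2$.

Both bounds are $\Omega_K(T^{4/7})$. □

## 10. Discussion of related work

The closest restriction for ordinary bandits is single-pass streaming, where few arms can be stored and a dropped arm is lost. With $o(K)$ stored arms, the minimax regret there is $\Theta(K^{1/3}T^{2/3})$ [12], so a moderate amount of extra memory does not help. Width behaves differently because closing a match uses up only one pair. An arm that has left the competition still has fresh matches with the survivors, and Algorithms 1 and 2 use them to remove poor arms cheaply.

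Our lower bounds also refine the explanation in [13]. Near ties between poor arms are only half of the difficulty, since a match can always be cut short. The other half is that the pair being cut short may be the two best arms, which no third arm need be able to tell apart. An algorithm must therefore learn that a pair is good while its match is still open. Under STI a spanning tree of open matches does this, which accounts for the threshold $K-1$. Under SST alone, each of the two arms must meet everyone, which accounts for $2K-3$.

## 11. Conclusion

We have determined the regret exponent at every width, with and without the triangle inequality. For $w\le K/4$ we have also found the joint dependence on $K$, $T$ and $w$ up to logarithmic factors. Under the assumptions of [13], Interleaved Filter has the least width compatible with square-root regret.

Three questions remain open: the logarithmic factors in Theorem 1, the dependence on $K$ in the remaining regimes above $w=K/4$, and the exact exponent with rematches.
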